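\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\newtheorem{exm}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dom}{\mathscr{D}}
\newcommand{\err}{\mathrm{err}_x}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Convergence of the sampled Kalman filter]{A short proof of
convergence rates for the sampled Kalman filter with unbounded
observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this article, we give a short proof of Aalto's bound for the mean
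square difference between the Kalman filter estimate based on $n$
output samples and the estimate based on the whole output. As in his
theorem, the observation operator is admissible, the input noise enters
through the domain of the generator, and either the initial state lies
in that domain, or the semigroup is analytic and the smoothness of the
initial state is matched to the observation operator. One orthogonality
relation reduces the problem to approximating the noise-free output by
step functions. The argument also improves the input noise term from
order $n^{-1}$ to order $n^{-2}$. When the initial state lies in the
domain of the generator, the whole difference is $O(n^{-2})$, and this
order cannot be improved in general.
\end{abstract}

\maketitle

\section{Introduction}

A filter that sees the output of a continuous-time system only on a
time grid has less information than the Kalman--Bucy filter. Aalto
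estimated the resulting loss in \cite{A1} for bounded observation
operators and in \cite{A2} for unbounded ones. Our aim is to prove the
main theorem of \cite{A2} by a more direct argument, which also
sharpens it.

The system under consideration is
\begin{equation}\label{eq:system}
\begin{cases}
dz(t)=Az(t)\,dt+B\,du(t), & z(0)=x,\\
dy(t)=Cz(t)\,dt+dw(t), & y(0)=0.
\end{cases}
\end{equation}
Here $A$ generates a $C_0$-semigroup $e^{At}$ on a separable Hilbert
space $\sX$. The noises $u$ and $w$ are Brownian motions in
$\sU=\mathbb R^q$ and $\sY=\mathbb R^r$ with incremental covariances
$Q\ge0$ and $R>0$, the initial state $x$ is Gaussian, and $x,u,w$ are
independent. We assume $C\in\sL(\dom(A),\sY)$ and, when input noise is
present, $B\in\sL(\sU,\dom(A))$. The latter assumption is implicit in
\cite{A2}, whose constants contain this norm of $B$. For a fixed $T>0$,
put
\[
\hat z_{T,n}:=\E\big(z(T)\,\big|\,y(iT/n),\ 1\le i\le n\big),\qquad
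\hat z(T):=\E\big(z(T)\,\big|\,y(t),\ t\le T\big),
\]
and
\[
D_n:=\E\norm{\hat z_{T,n}-\hat z(T)}_{\sX}^2,\qquad
E_n:=\E\norm{\hat z_{T,n}-z(T)}_{\sX}^2\le\E\norm{z(T)}_{\sX}^2 .
\]

The operator $C$ is \emph{admissible}, see \cite{Weiss} by Weiss, if
\[
\norm{Ce^{A(\cdot)}\xi}_{L^2(0,T;\sY)}\le H_T\norm{\xi}_{\sX},
\qquad \xi\in\dom(A).
\]
For such $C$, the main result \cite[Theorem~4.1]{A2} is\footnote{All
references to \cite{A2} are to the preprint of December 2015. We have
not seen the journal text.}
\begin{equation}\label{eq:old}
D_n\le\frac{M_1}{n}+\frac{M_2}{n^2}+\err ,
\end{equation}
where, with $\rho$ the smallest eigenvalue of $R$,
\begin{equation}\label{eq:M}
\begin{aligned}
M_1&=\frac{T^2\tr Q}{2\rho}\,\norm{C}_{\sL(\dom(A),\sY)}^2
      \norm{B}_{\sL(\sU,\dom(A))}^2E_n,\\
M_2&=\frac{T^3\tr Q}{3\rho}\,H_T^2\norm{B}_{\sL(\sU,\dom(A))}^2E_n .
\end{aligned}
\end{equation}
The term $\err$ is due to the initial state. It is taken from one of
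\cite[Theorems~3.1--3.4]{A2}, whose hypotheses are then assumed. These
theorems treat diagonalizable generators, admissible operators under a
condition on a basis of $\sX$, and two cases with analytic semigroups.

Under the same hypotheses we prove \eqref{eq:old} with $M_1/n^2$ in
place of $M_1/n$. The bounds for $\err$ are proved as well. In the
admissible case with $x\in\dom(A)$ we get $\err=O(n^{-2})$ without the
condition on the basis. Remark~\ref{rmk:compare} compares our $\err$
with that of \cite{A2}, including the explicit constants, in which we
correct three misprints.

The proof in \cite{A2} inserts dyadic sampling points one at a time,
bounds the trace of each Kalman update, and sums the increments of the
resulting martingale. For the input noise it introduces an estimate of
the path $u$ and computes covariances of iterated stochastic integrals.
None of these steps is needed here. We do keep several ideas from
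\cite{A1,A2}. The main one is that a Brownian motion minus its linear
interpolant is independent of its grid values. We also follow those
papers in separating the effects of $x$ and $u$, in using two bounds
for each eigenmode, and in treating the first time interval separately
for analytic semigroups. Viewing the estimate as an orthogonal
projection goes back to Kalman \cite{Kalman}, and our use of
orthogonality is the usual one in Galerkin error analysis. For
finite-dimensional diffusions under regularity assumptions, first order
convergence of discretized filters, which corresponds to
$D_n=O(n^{-2})$, was shown by Picard in \cite{Picard}. See also
\cite{Tanaka} by Tanaka.

Section~\ref{sec:background} describes the noise-free output and
records an identity for step function approximation. In
Section~\ref{sec:noiseless} we prove the main lemma and estimate the
effect of the initial state. The input noise is added in
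Section~\ref{sec:noise}. The $O(n^{-2})$ bound for admissible $C$ and
$x\in\dom(A)$ uses only Lemma~\ref{lma:main} and
Theorems~\ref{thm:adm} and~\ref{thm:noise}.

\subsection*{Notation and standing assumptions}
We write $h=T/n$ and $\mu=\sup_{t\le T}\norm{e^{At}}$, and give
$\dom(A)$ the graph norm. The Euclidean norm is $|\cdot|$, and
$\norm{\cdot}_2$ and $\ip{\cdot,\cdot}$ refer to $L^2(0,T)$ with values
in $\sY$ or $\sU$. Spaces are real, and are complexified when
eigenvectors are used.

\section{Background}\label{sec:background}

Since $A\int_0^te^{A\tau}\xi\,d\tau=e^{At}\xi-\xi$, the expression
$C\int_0^te^{A\tau}\xi\,d\tau$ is defined for all $\xi\in\sX$ and is
continuous in $t$ and $\xi$. The output equation in \eqref{eq:system}
means that
\[
y(t)=C\int_0^te^{A\tau}x\,d\tau+\int_0^ts_u(\tau)\,d\tau+w(t),\qquad
s_u(t):=\int_0^tCe^{A(t-\tau)}B\,du(\tau).
\]
In particular, $z(T)$ and $y$ are jointly Gaussian. Define
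$\Psi\xi\in L^2(0,T;\sY)$, when it exists, by
\begin{equation}\label{eq:Psi}
C\int_0^te^{A\tau}\xi\,d\tau=\int_0^t(\Psi\xi)(\tau)\,d\tau,
\qquad 0\le t\le T.
\end{equation}
We have $\Psi\xi=Ce^{A(\cdot)}\xi$ if $\xi\in\dom(A)$, and also if the
semigroup is analytic and this function is square integrable. If $C$ is
admissible, then by density $\Psi\xi$ exists for all $\xi\in\sX$, and
$\norm{\Psi\xi}_2\le H_T\norm{\xi}_{\sX}$. Whenever $\Psi x$ exists,
\[
dy=s\,dt+dw,\qquad s:=\Psi x+s_u .
\]

We use two standard facts on Gaussian variables. First, in a centered
jointly Gaussian family, conditional expectation is the orthogonal
projection in $L^2(\Omega)$ onto the closed linear span of the
conditioning variables \cite[Chapter~9]{Janson}. Second, by Fernique's
theorem, an almost surely finite measurable seminorm of a Gaussian
variable has finite moments \cite[Section~2.8]{Bogachev}. Below,
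$\sX_1$ denotes $\sX$, $\dom(A)$, or the domain of a fractional power
of $-A$. Thus $\E\norm{x}_{\sX_1}^2<\infty$ if $x\in\sX_1$ almost
surely.

Call the intervals $(lh,(l+1)h)$, $0\le l<n$, \emph{cells}. Let $\Pi$
be the orthogonal projection in $L^2(0,T)$ that replaces a function on
each cell by its mean. For a cell $J$, expanding the squares gives
\begin{equation}\label{eq:var}
\int_J|g-\Pi g|^2\,dt=\frac1{2h}\int_J\int_J|g(t)-g(\tau)|^2\,dt\,d\tau .
\end{equation}
If $g$ is absolutely continuous on $J$, the integrand on the right is
at most $|t-\tau|\int_J|g'|^2$, and also at most
$|t-\tau|^2\sup_J|g'|^2$. Hence
\begin{align}
\norm{g-\Pi g}_2^2&\le\frac{h^2}{6}\norm{g'}_2^2
   \qquad\text{for } g\in H^1(0,T),\label{eq:H1}\\
\int_J|g-\Pi g|^2\,dt&\le\frac{h^3}{12}\sup_J|g'|^2.\label{eq:Lip}
\end{align}

\section{Convergence results without input noise}\label{sec:noiseless}

For a random function $v$ with $\E\norm v_2^2<\infty$, set
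\[
\sigma(v)^2:=\sup_{\norm f_2\le1}\Var\ip{f,v-\Pi v}
\le\E\norm{v-\Pi v}_2^2 .
\]
The following lemma is the basis of all our results. We allow input
noise in it, since the proof is the same.

\begin{lma}\label{lma:main}
Assume that $x\in\sX_1$ almost surely, that $\Psi$ is bounded from
$\sX_1$ to $L^2(0,T;\sY)$, and that
\begin{equation}\label{eq:beta}
\norm{(I-\Pi)\Psi\xi}_2^2\le\beta_n\norm{\xi}_{\sX_1}^2,
\qquad\xi\in\sX_1 .
\end{equation}
Then
\begin{equation}\label{eq:main}
D_n\le\frac{E_n}{\rho}\,\sigma(s_u)^2+\err,\qquad\text{where}\quad
\err:=\frac{E_n}{\rho}\,\beta_n\,\E\norm{x}_{\sX_1}^2 .
\end{equation}
\end{lma}

\begin{proof}
As $x$ and $u$ are independent,
$\sigma(s)^2\le\sigma(s_u)^2+\beta_n\E\norm x_{\sX_1}^2$. It therefore
suffices to show that $D_n\le E_n\sigma(s)^2/\rho$. Subtracting means
changes neither side of this inequality, so let all variables be
centered.

For a $\sY$-valued step function $f$, with jumps at arbitrary points,
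put
\[
W(f):=\int_0^Tf\cdot dw,\qquad Y(f):=\int_0^Tf\cdot dy=\ip{f,s}+W(f).
\]
The variables $Y(f)$ form the linear span of all the observations.
Those with $f=\Pi f$ form the span of the sampled observations. Since
$w$ is independent of $s$ and $\E\,W(f)W(g)=\ip{Rf,g}$, we have
\begin{equation}\label{eq:coercive}
\E\,Y(f)^2\ge\rho\norm f_2^2 .
\end{equation}

Let $\zeta$ be a coordinate of $z(T)$ in an orthonormal basis of $\sX$.
Its estimate from the samples is $Y(g)$ for some $g=\Pi g$, with error
\[
\varepsilon:=\zeta-Y(g)=\zeta-\ip{g,s}-W(g).
\]
For any step function $f$, this error is orthogonal to $Y(\Pi f)$. It
is also orthogonal to $W(f-\Pi f)$, because $w$ is independent of
$(\zeta,s)$ and $\ip{Rg,f-\Pi f}=0$. Consequently
\[
\E\,\varepsilon Y(f)=\E\,\varepsilon\ip{f-\Pi f,s}
=\E\,\varepsilon\ip{f,s-\Pi s}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:coercive},
\begin{equation}\label{eq:angle}
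\big(\E\,\varepsilon Y(f)\big)^2
\le\E\varepsilon^2\;\sigma(s)^2\norm f_2^2
\le\frac{\sigma(s)^2}{\rho}\;\E\varepsilon^2\;\E\,Y(f)^2 .
\end{equation}
The corresponding coordinate of $\hat z(T)-\hat z_{T,n}$ is
$\E(\varepsilon\,|\,y(t),\,t\le T)$, that is, the projection of
$\varepsilon$ onto the closure of $\{Y(f)\}$. By \eqref{eq:angle}, its
second moment is at most $\rho^{-1}\sigma(s)^2\,\E\varepsilon^2$.
Summing over the coordinates completes the proof.
\end{proof}

If $u=0$ and $x\in\sX_1$ almost surely, the lemma gives $D_n\le\err$.
What remains in this section is the deterministic task of finding
$\beta_n$. Note that $\Psi$ is always bounded on $\dom(A)$.

\subsection{Diagonalizable main operator}

Here we need only a lower bound on the growth of the eigenvalues.

\begin{thm}\label{thm:diag}
Let $A$ have an orthonormal basis of eigenvectors $\{e_k\}_{k\ge1}$
with eigenvalues $\lambda_k$. Assume that, whenever $\lambda_k\ne0$,
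\[
|Ce_k|\le\kappa|\lambda_k|^\gamma\qquad\text{and}\qquad
|\lambda_k|\ge\Gamma k^\delta,
\]
where $\Gamma,\delta>0$, $\gamma\ge0$, and $p:=2-2\gamma-1/\delta>0$.
Then \eqref{eq:beta} holds with $\sX_1=\dom(A)$ and
$\beta_n=\mu^2\kappa^2TS$, where
\[
S:=\sum_{\lambda_k\neq0}|\lambda_k|^{2\gamma}
\min\Big(\frac{h^2}{12},\frac1{|\lambda_k|^2}\Big)
\le\Gamma^{-1/\delta}\Big(1+\frac1{\delta p}\Big)h^p .
\]
\end{thm}

\begin{proof}
By \eqref{eq:Lip} and $\norm{I-\Pi}\le1$,
\[
\norm{(I-\Pi)e^{\lambda_k(\cdot)}}_2^2
\le\mu^2T\min\big(h^2|\lambda_k|^2/12,\,1\big).
\]
For $\xi=\sum\alpha_ke_k\in\dom(A)$ we have
$\Psi\xi=\sum\alpha_ke^{\lambda_k(\cdot)}Ce_k$. The triangle and
Cauchy--Schwarz inequalities give
\[
\norm{(I-\Pi)\Psi\xi}_2^2\le\mu^2\kappa^2TS\sum_k|\lambda_k\alpha_k|^2
=\mu^2\kappa^2TS\norm{A\xi}_{\sX}^2 .
\]
The $k$th term of $S$ is at most $\min(h,1/|\lambda_k|)^{2-2\gamma}$, so
\[
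S\le\int_0^\infty\min\big(h,\Gamma^{-1}t^{-\delta}\big)^{2-2\gamma}\,dt
=\Gamma^{-1/\delta}\Big(1+\frac1{\delta p}\Big)h^p .\qedhere
\]
\end{proof}

\subsection{Admissible observation operator}

Admissibility says that the output from a state in $\dom(A)$ has a
square integrable derivative.

\begin{thm}\label{thm:adm}
If $C$ is admissible, then \eqref{eq:beta} holds with $\sX_1=\dom(A)$
and $\beta_n=H_T^2h^2/6$.
\end{thm}

\begin{proof}
Let $\xi\in\dom(A)$. Applying \eqref{eq:Psi} to $A\xi$ gives
\begin{equation}\label{eq:der}
Ce^{At}\xi=C\xi+\int_0^t(\Psi A\xi)(\tau)\,d\tau .
\end{equation}
Thus $\norm{(\Psi\xi)'}_2\le H_T\norm{A\xi}_{\sX}$, and \eqref{eq:H1}
gives the claim.
\end{proof}

\subsection{Analytic semigroup}

For an analytic semigroup,
\begin{equation}\label{eq:an}
\norm{(-A)^\alpha e^{At}}\le c(\alpha)t^{-\alpha},\qquad 0<t\le T,
\end{equation}
holds for $\alpha=0,1$, with $c(0)=\mu$. If $-A$ is sectorial, so that
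its fractional powers are defined, it holds for all $\alpha\ge0$; see
\cite[Sections~2.5--2.6]{Pazy}. As in the computations of \cite{A2},
the space $\dom((-A)^\eta)$ is normed by $\norm{(-A)^\eta\xi}_{\sX}$.
(This presupposes that $A$ is invertible. Otherwise use the powers of
$I-A$. Since $A(I-A)^{-1}$ is bounded, only the constants $c$ below
change.)

\begin{thm}\label{thm:an}
Let $A$ generate an analytic semigroup, and assume one of the
following, with $\norm C$ denoting the indicated operator norm:
\begin{itemize}
\item[(i)] $\sX_1$ is $\sX$ or $\dom(A)$, $C\in\sL(\sX_1,\sY)$, and
$\theta:=0$;
\item[(ii)] $-A$ is sectorial, $\sX_1=\dom((-A)^\eta)$,
$C\in\sL(\dom((-A)^\nu),\sY)$, and $\theta:=\eta-\nu$ satisfies
$|\theta|<1/2$.
\end{itemize}
Then $\Psi$ is bounded on $\sX_1$, and \eqref{eq:beta} holds with
\[
\beta_n=\norm C^2\left(\frac{a_\theta}{1+2\theta}
+\frac{c(1-\theta)^2}{12}\,\frac{2-2\theta}{1-2\theta}\right)h^{1+2\theta},
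\]
where $a_\theta=c(-\theta)^2$ for $\theta\le0$ and
$a_\theta=c(1-\theta)^2/(1+\theta)^2$ for $\theta>0$.
\end{thm}

\begin{proof}
Normalize $\norm C\norm\xi_{\sX_1}=1$ and let $g(t)=Ce^{At}\xi$. By
\eqref{eq:an},
\[
|g'(t)|\le c(1-\theta)t^{\theta-1},\qquad\text{and}\qquad
|g(t)|\le c(-\theta)t^\theta\ \text{ if }\theta\le0 .
\]
If $\theta>0$, then $|g(t)|\le\mu\norm{(-A)^{-\theta}}$. In either case
$\Psi$ is bounded on $\sX_1$. By \eqref{eq:Lip}, the cells other than
$(0,h)$ contribute to $\norm{g-\Pi g}_2^2$ at most
\[
\frac{h^3}{12}\,c(1-\theta)^2\sum_{l\ge1}(lh)^{2\theta-2}
\le\frac{c(1-\theta)^2}{12}\,\frac{2-2\theta}{1-2\theta}\,h^{1+2\theta}.
\]
The cell $(0,h)$ contributes at most
$a_\theta h^{1+2\theta}/(1+2\theta)$. For $\theta\le0$ this follows by
bounding its contribution by $\int_0^h|g|^2$. For $\theta>0$ it follows
by inserting
$|g(t)-g(\tau)|\le c(1-\theta)|t^\theta-\tau^\theta|/\theta$ in
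\eqref{eq:var}.
\end{proof}

\section{Input noise}\label{sec:noise}

It remains to estimate $\sigma(s_u)$. This amounts to bounding the norm
of a convolution operator, and gives the main theorem.

\begin{thm}\label{thm:noise}
Let $C$ be admissible and $B\in\sL(\sU,\dom(A))$. Assume that
$x\in\sX_1$ almost surely, where $\sX_1$ and $\beta_n$ are as in
Lemma~\ref{lma:main}, for instance those given by one of
Theorems~\ref{thm:diag}--\ref{thm:an}. Then, for all $n\ge1$,
\[
D_n\le\frac{E_n\norm Q}{6\rho}
\big(\norm{CB}+\sqrt T\,H_T\norm{AB}\big)^2\,\frac{T^2}{n^2}+\err
\le\frac{M_1+M_2}{n^2}+\err ,
\]
with $M_1,M_2$ from \eqref{eq:M} and $\err$ from \eqref{eq:main}. In
particular, $D_n=O(n^{-2})$ if $x\in\dom(A)$ almost surely.
\end{thm}

\begin{proof}
Let $\Phi(t):=Ce^{At}B$, and let $G:L^2(0,T;\sU)\to L^2(0,T;\sY)$ be the
convolution $(Gv)(t):=\int_0^t\Phi(t-\tau)v(\tau)\,d\tau$. Exchanging
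the order of integration gives $\ip{f,s_u}=\int_0^TG^*f\cdot du$. This
Wiener integral has variance at most $\norm Q\norm{G^*f}_2^2$.
Replacing $f$ by $f-\Pi f$, we get
\[
\sigma(s_u)^2\le\norm Q\,\norm{G^*(I-\Pi)}^2=\norm Q\,\norm{(I-\Pi)G}^2 .
\]
By \eqref{eq:der}, the matrix function $\Phi$ is in $H^1(0,T)$, and
$\norm{\Phi'(\cdot)b}_2\le H_T\norm{AB}\,|b|$ for $b\in\sU$. Hence
$Gv\in H^1(0,T)$, with
\[
(Gv)'(t)=CBv(t)+\int_0^t\Phi'(t-\tau)v(\tau)\,d\tau .
\]
Minkowski's integral inequality now gives
\begin{align*}
\norm{(Gv)'}_2&\le\norm{CB}\norm v_2+H_T\norm{AB}\int_0^T|v(\tau)|\,d\tau\\
&\le\big(\norm{CB}+\sqrt T\,H_T\norm{AB}\big)\norm v_2 .
\end{align*}
By \eqref{eq:H1},
\[
\sigma(s_u)^2\le\frac{h^2}{6}\norm Q
\big(\norm{CB}+\sqrt T\,H_T\norm{AB}\big)^2,
\]
and Lemma~\ref{lma:main} yields the first inequality. The second
follows from $(a+b)^2\le2a^2+2b^2$ and $\norm Q\le\tr Q$. For the last
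assertion, take $\beta_n$ from Theorem~\ref{thm:adm}.
\end{proof}

\begin{rmk}\label{rmk:compare}
Let us check that Theorem~\ref{thm:noise} contains
\cite[Theorem~4.1]{A2}. The hypotheses of \cite[Theorem~3.2]{A2}
include those of Theorem~\ref{thm:adm}, and the rate there is
$h^{1-1/(2\delta)}$ for some $\delta>1/2$. The hypotheses and rates of
\cite[Theorems~3.3 and~3.4]{A2} are those of
Theorem~\ref{thm:an}(i) and~(ii). In \cite[Theorem~3.1]{A2} there are
two alternatives. If $|\lambda_k|/k^\delta$ has a finite positive
limit, Theorem~\ref{thm:diag} applies and gives the same rate.
Otherwise $|\lambda_k|/k^{\delta-\epsilon}\to\infty$ is assumed for all
$\epsilon>0$. Theorem~\ref{thm:diag} with $\delta-\epsilon$ then gives
the asserted order $n^{-(2-2\gamma-1/(\delta-\epsilon))}$ for small
$\epsilon$, and hence for larger $\epsilon$. The constant for this
alternative is only sketched in \cite{A2}; ours depends on $\epsilon$
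and $T$.

In the other cases \cite{A2} has explicit constants, and these are
recovered too. We read them as the proofs there produce them. In (3.7)
of \cite{A2}, $\mu$ should be $\mu^2$. In Theorem~3.2 there, $\mu$ and
$H_T$ should be squared and $T^{2-1/(2\delta)}$ should be
$T^{1-1/(2\delta)}$. In (3.12) there, $2^{4-2(\nu-\eta)}$ should be
$2^{4-2(\eta-\nu)}$. Where \cite{A2} identifies equivalent norms on
$\dom(A)$, we use the graph norm. Its $\err$ then has the form
\eqref{eq:main}, with the value $\beta_n^*$ listed below in place of
$\beta_n$. We write $b_p=2/(2^p-1)$, so that $b_p\ge1/p$ for $0<p<2$.

\smallskip\noindent
(a) In \cite[Theorem~3.1]{A2}, $\beta_n^*=\mu^2\kappa^2Tb_pmh^p$ with
$m=\max(9^\delta\hat\Gamma^{2\gamma}/4,\,4\check\Gamma^{2\gamma-4})$.
Its proof assumes $h\le2$, $|\lambda_k|\le\hat\Gamma k^\delta$ for all
$k$, and $|\lambda_k|\ge\check\Gamma k^\delta$ for
$k>N:=\lceil(2/h)^{1/\delta}\rceil$. Split $S$ at $N$, and use
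$N\le2(2/h)^{1/\delta}$, $\delta>1/2$ and
$m\ge3^\delta\check\Gamma^{2\gamma-2}$. This gives
\[
S\le\frac{h^2\hat\Gamma^{2\gamma}N^{2\gamma\delta+1}}{12}
+\frac{\check\Gamma^{2\gamma-2}}{\delta pN^{\delta p}}
\le m\Big(\frac h2\Big)^p\Big(1+\frac1{p\ln2}\Big)\le b_pmh^p .
\]

\noindent
(b) In \cite[Theorem~3.2]{A2}, $\beta_n^*=b_pmh^p$ with
$p=1-1/(2\delta)$,
\[
m=\max\Big(aT\mu^2\norm C_{\sL(\dom(A),\sY)}^2,\frac{H_T^2}{2\delta-1}\Big),
\qquad a=\frac{3^{2\delta+1}}{8\delta+4}
\ge\max\Big(1,\frac{2\delta-1}{6}\Big).
\]
Theorem~\ref{thm:adm} allows $\beta_n=amh^2$, and the direct bound on
$\norm{\Psi\xi}_2$ allows $\beta_n=m/a$. The smaller of these is at
most $m\min(h,1)\le\beta_n^*$.

\smallskip\noindent
(c) In \cite[Theorem~3.3]{A2},
$\beta_n^*=\norm C^2(2\mu^2+\pi^2c(1)^2/48)h$. We have the smaller
value $\beta_n=\norm C^2(\mu^2+c(1)^2/6)h$.

\smallskip\noindent
(d) In \cite[Theorem~3.4]{A2}, with $p=1+2\theta$,
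\[
\beta_n^*=b_p\norm C^2\Big(M_{\nu,\eta}
+2^{p-5}c(1-\theta)^2\,\frac{2-2\theta}{1-2\theta}\Big)h^p .
\]
Here $M_{\nu,\eta}$ equals $4(\ln2)^2a_\theta$ for $\theta>0$ and
$4^{1+\theta}a_\theta/(1+\theta)^2$ for $\theta\le0$, so
$M_{\nu,\eta}\ge a_\theta$. Since $b_p\ge1/p$ and $2^{p-5}b_p\ge1/12$,
we get $\beta_n\le\beta_n^*$.
\end{rmk}

\begin{exm}\label{ex:sharp}
The order $n^{-2}$ of the input noise term is optimal. Take
$\sX=\sU=\sY=\mathbb R$, $A=0$, $B=C=Q=R=1$ and $x=0$, so that $z=u$.
Extend $Y(f)$ to $f\in L^2(0,T)$ by continuity. The function
$f_*(t)=\sinh t/\cosh T$ satisfies
\[
f_*(t)+\int_0^T\min(t,\tau)f_*(\tau)\,d\tau=t .
\]
This says that $u(T)-Y(f_*)$ is orthogonal to every $Y(f)$, so
$\hat z(T)=Y(f_*)$. Also $\hat z_{T,n}=Y(g)$ with $g=\Pi g$. By
\eqref{eq:coercive}, \eqref{eq:var} and $f_*'\ge1/\cosh T$,
\[
D_n\ge\norm{f_*-g}_2^2\ge\norm{f_*-\Pi f_*}_2^2
\ge\frac{T^3}{12\,n^2\cosh^2T}.
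\]
\end{exm}

\section{Discussion}

We have bounded the loss due to sampling by the distance from the
noise-free output to the step functions on the sampling grid. This also
explains the dyadic sums in \cite{A1,A2}. Up to normalization, the
quantities estimated there are the Haar coefficients of $s$, and the
sum of their squares over all levels is $\norm{s-\Pi s}_2^2$ by
Parseval's identity. Lemma~\ref{lma:main} treats all these coefficients
at once.

The improved input noise rate has a simple source. The quantity
$\E\norm{s-\Pi s}_2^2$ is, for centered $s$, the trace of the covariance
of $s-\Pi s$, whereas the lemma needs only its operator norm
$\sigma(s)^2$. For the Brownian signal of Example~\ref{ex:sharp}, the
trace equals $Th/6$, while the operator norm is at most $h^2/6$.

As in \cite{A2}, the horizon $T$ is fixed, the dynamics between
sampling times are treated exactly, and the input noise is required to
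enter through $\dom(A)$. We make no claim about rougher control
operators or about uniformity in $T$.

\end{document}
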